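# Sharp limits on parameter tuning in componentwise Newton-type iteration methods for generalized absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The relaxed generalized Newton (RGN) method for $Ax-B|x|=b$ has a parameter that is tuned by trial. We determine how much such tuning can achieve in the worst case when $\|A^{-1}B\|_2\le\rho<1$. We work in exact arithmetic with *componentwise* methods. One iteration may perform any amount of linear algebra, including complete inversion and extraction of diagonals, and may then apply arbitrary functions to the components of vectors. All parameters may be chosen in hindsight. Random or index-dependent choices and entrywise functions of matrices are excluded. For every $n\ge64$ divisible by 4, we give one explicit equation on which every such method has relative error at least $\rho^k(1-4/\sqrt n)^k$ after $k\le n/8$ iterations. We also give one explicit linear program on which its feasible iterates have duality gap at least $\frac n4(1-6/\sqrt n)^k$. The Picard and path-following methods show that these rates are of the optimal order. Finally, we construct a small equation and a starting vector for which every sequence of RGN parameters in $[0,1]$ either increases the residual exponentially or needs exponentially many iterations to halve it.

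**Keywords:** generalized absolute value equations; Newton method; relaxation parameter; lower bounds; interior-point method

**Mathematics Subject Classification:** 65F10, 90C33, 90C60

## 1. Introduction

We study the generalized absolute value equations (GAVE)

$$F(x):=Ax-B|x|-b=0, \tag{1.1}$$

with $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The case $B=I$ is the absolute value equation (AVE). The linear complementarity problem (LCP)

$$z\ge0,\qquad w=Mz+q\ge0,\qquad z^Tw=0 \tag{1.2}$$

takes the form (1.1) with $A=M+I$, $B=M-I$, $b=q$ and $z=|x|-x$; see [2, 3]. Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the vector of ones, and $D(x)=\mathrm{Diag}(\mathrm{sign}(x))$. We assume that $A$ is nonsingular and

$$\|A^{-1}B\|\le\rho<1. \tag{1.3}$$

Then (1.1) has a unique solution $x^*$. The Picard method [4], started at zero, has relative error at most $\rho^k$ after $k$ iterations.

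The generalized Newton method [5] is often much faster, but it can cycle under (1.3) [6]. Many variants with parameters have therefore been proposed, for example [7, 8]. Cao, Shi and Zhu [1] introduced the relaxed generalized Newton (RGN) method

$$(A-\theta BD(x^k))\,x^{k+1}=b+(1-\theta)B|x^k|, \tag{1.4}$$

which is the Picard method for $\theta=0$ and the Newton method for $\theta=1$. They proved convergence when $\|A^{-1}\|\|B\|<1/(1+2\theta)$. In their experiments the linear systems are solved by direct factorization, and $\theta$ is the value found to work best on the given problem. They left open how to choose $\theta$ and how to obtain fast global convergence.

This raises a basic question: how fast can such a method be when factorizations are free and the parameters are the best possible for the problem at hand?

Existing lower bounds do not answer it. Oracle bounds [9–12] withhold the matrix from the method, so they do not apply once the matrix has been inverted or the parameters have been tuned to it. Their hard instances are also linear, and one Newton step solves them. Lower bounds for interior-point methods [13–16] prescribe the form of the step or keep the iterates near a central path. The exponential bounds in [17, 18] concern particular pivoting rules.

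We answer the question for the class of componentwise methods defined in Section 2. It contains the RGN method with arbitrary parameters, as well as the usual splitting, smoothing and primal-dual interior-point iterations. The results are as follows.

- A single explicit AVE forces the relative error $\rho^k(1-4/\sqrt n)^k$ on the whole class for $k\le n/8$ (Theorem 3.1). As $n\to\infty$, no tuning improves on the Picard factor $\rho$.
- A single explicit linear program, with orthogonal data and a perfectly centered start, forces the duality gap $\frac n4(1-6/\sqrt n)^k$ on feasible iterates (Theorem 3.2). No neighborhood or step rule is assumed, and complete inverses and exact leverage scores are free.
- For $\rho\ge1/2$ and accuracy $\varepsilon\le1-\rho$, the worst-case number of iterations in the class has order $\min\{n,\ \min\{(1-\rho)^{-1},\sqrt n\}\ln(1/\varepsilon)\}$ (Corollary 3.2).
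- In low dimension, scalar relaxation that keeps the residual bounded can be exponentially slower than path-following (Theorem 4.1).

The idea of a chain that reveals one coordinate per iteration comes from [9, 10]. The slow growth of a partition of the coordinates is familiar from colour refinement and walk refinement [19–21]. The new ingredient is a chain that linear algebra cannot shorten and that loses only a fraction $O(n^{-1/2})$ of its norm at each link. The folding map in Section 4 is standard [22, 23], and the upper bounds rest on [24, 25].

Section 2 defines the class of methods. Section 3 proves the lower and upper bounds. Section 4 gives the exponential example, and Section 5 concludes.

## 2. Componentwise Newton-type iteration methods

We describe the class by listing everything that a method can have computed after $k$ iterations. For a matrix $X$, let $\mathrm{diag}(X)$ be the vector of its diagonal entries. A function $\varphi:\mathbb R^r\to\mathbb R$ acts on $r$ vectors componentwise.

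**Definition 2.1.** *Let $\mathcal V_0$ consist of the vectors $\varphi(b)$, where $\varphi$ is arbitrary. Given $\mathcal V_k$, define $\mathcal M_k$ and $\mathcal V_{k+1}$ as follows.*

1. *$\mathcal M_k$ is the smallest real matrix algebra that is closed under transposition and contains the diagonal, strictly lower and strictly upper triangular parts of $A$ and $B$, and all matrices $\mathrm{Diag}(v)$ with $v\in\mathcal V_k$.*
2. *$\mathcal V_{k+1}$ consists of the vectors $\varphi(v_1,\dots,v_r)$, where $r$ and $\varphi$ are arbitrary and each $v_i$ equals $X_i\mathbf 1$ or $\mathrm{diag}(X_i)$ for some $X_i\in\mathcal M_k$.*

*A method is componentwise if its $k$th iterate lies in $\mathcal V_k$ for every $k$.*

The sets $\mathcal V_k$ are nested linear spaces containing $\mathbf 1$ and $b$. The definition places no restriction on how the scalars and the functions $\varphi$ are found. They may depend on $A$, $B$, $b$ and $x^*$ in any way. Line searches, inner products, stopping tests and parameters tuned in hindsight are therefore free.

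**Theorem 2.1.** *Let $X\in\mathcal M_k$ and $v\in\mathcal V_k$. Then $Xv\in\mathcal V_{k+1}$, and the Moore–Penrose inverse $X^\dagger$ lies in $\mathcal M_k$. In particular, if $x^0\in\mathcal V_0$, every well-defined iteration*

$$x^{k+1}=x^k-t_k(A-B\Theta_k)^{-1}F(x^k),\qquad t_k\in\mathbb R,\quad \Theta_k=\mathrm{Diag}(v^k),\quad v^k\in\mathcal V_k, \tag{2.1}$$

*is componentwise.*

*Proof.* We have $Xv=X\,\mathrm{Diag}(v)\mathbf 1$. By interpolation on the spectrum, $(X^TX)^\dagger$ is a polynomial in $X^TX$. Hence $X^\dagger=(X^TX)^\dagger X^T\in\mathcal M_k$. If $x^k\in\mathcal V_k$, the right-hand side of (2.1) is a sum of terms $Xv$ with $X\in\mathcal M_k$ and $v\in\{x^k,|x^k|,b\}$. The last claim follows by induction. □

The choice $t_k=1$, $\Theta_k=\theta_kD(x^k)$ gives the RGN method with an arbitrary sequence of parameters.

**Remark 2.1.** The class also contains:

- the modified Newton methods [7, 8] and the modulus-based splitting methods [26], with scalar shifts or shifts built from the diagonal of the data, and with Jacobi, SOR or Hermitian/skew-Hermitian splittings;
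- smoothing Newton methods such as [27], and primal-dual interior-point methods, where each corrector counts as an iteration;
- any amount of memory, and any number of right-hand sides or inner Krylov steps per iteration.

Exact leverage scores are diagonals of matrices in $\mathcal M_k$. Thus one exact fixed-point update of Lewis weights, the weights used in [28], costs one iteration.

**Remark 2.2.** Definition 2.1 excludes random or index-dependent starting vectors and scalings, rounding errors, and entrywise functions of matrices. The lower bounds in Section 3 use exact ties between components, and we make no claim about them under these extensions. Theorem 4.1 does not use Definition 2.1.

## 3. Convergence analysis

### 3.1. The test matrix

Let $n=4m$ and $m_j=m-j+1$. Let $H\in\mathbb R^{m\times m}$ be the Helmert matrix [29], ordered so that

$$(Hv)_1=\frac1{\sqrt m}\sum_{l=1}^m v_l,\qquad (Hv)_{j+1}=\sqrt{\frac{m-j}{m_j}}\Big(v_j-\frac1{m-j}\sum_{l>j}v_l\Big),\quad 1\le j<m.$$

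Its rows are orthonormal, and $H\mathbf 1=\sqrt m\,e_1$.

**Lemma 3.1.** *For $v\in\mathbb R^m$, put $S_j=\sum_{l\ge j}v_l$ and $E_j=\sum_{l\ge j}v_l^2$. Then*

$$\sum_{l>j}(Hv)_l^2=E_j-\frac{S_j^2}{m_j},\qquad 1\le j\le m. \tag{3.1}$$

*Proof.* Rows $j+1,\dots,m$ of $H$ form an orthonormal basis of the vectors that are supported on $\{j,\dots,m\}$ and have zero sum. □

With $p=(1,1)^T$ and $d=(1,-1)^T$, define

$$Q=\tfrac12\big(H\otimes dp^T+H^T\otimes pd^T\big),\qquad R=\begin{pmatrix}0&Q\\Q&0\end{pmatrix}\in\mathbb R^{n\times n}. \tag{3.2}$$

Then $Q(v\otimes p)=Hv\otimes d$ and $Q(v\otimes d)=H^Tv\otimes p$. Hence $Q$ and $R$ are symmetric and orthogonal.

A vector in $\mathbb R^n$ has two halves, each consisting of $m$ consecutive pairs of components. For $v\in\mathbb R^m$, let $v^{\rm e}$ have both halves equal to $v\otimes p$, and let $v^{\rm o}$ have both halves equal to $v\otimes d$. Then

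$$Rv^{\rm e}=(Hv)^{\rm o},\qquad Rv^{\rm o}=(H^Tv)^{\rm e},\qquad |v^{\rm o}|=|v|^{\rm e}. \tag{3.3}$$

Let $\mathcal C_k$ be the space of vectors that, within each half, take a single value on all components of the pairs $k+1,\dots,m$. This space is closed under componentwise functions. The next lemma shows that an iteration can separate only one more pair in each half.

**Lemma 3.2.** *Let $A$ and $B$ be linear combinations of $I$ and $R$, and let $b\in\mathcal C_j$. Then $\mathcal V_k\subseteq\mathcal C_{j+k}$ whenever $j+k\le m$.*

*Proof.* Clearly $\mathcal V_0\subseteq\mathcal C_j$. It suffices to show that $\mathcal V_k\subseteq\mathcal C_s$ with $s<m$ implies $\mathcal V_{k+1}\subseteq\mathcal C_{s+1}$.

Consider the subspaces

$$\mathcal E=\{v\in\mathbb R^m: v_{s+1}=\dots=v_m\},\qquad \mathcal O=\{v\in\mathbb R^m: v_l=0\text{ for }l>s+1\}.$$

Both have dimension $s+1$, and $H\mathcal E\subseteq\mathcal O$. Hence $H\mathcal E=\mathcal O$ and $H^T\mathcal O=\mathcal E$. It follows that $U=\mathcal E\otimes p+\mathcal O\otimes d$ is invariant under $Q$. The space $W=U\times U$ satisfies

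$$\mathcal C_s\subseteq W\subseteq\mathcal C_{s+1}.$$

Let $\Pi$ be the orthogonal projector onto $W$. Let $\mathcal A$ be the set of matrices

$$X=\begin{pmatrix}\alpha_{11}I&\alpha_{12}Q\\ \alpha_{21}Q&\alpha_{22}I\end{pmatrix}+Y,\qquad \alpha_{il}\in\mathbb R,\quad Y=\Pi Y\Pi. \tag{3.4}$$

Since $Q=Q^T$ and $Q^2=I$, the block matrices in (3.4) form an algebra closed under transposition. They leave $W$ invariant, so they commute with $\Pi$. Therefore $\mathcal A$ is also an algebra closed under transposition.

The diagonal and triangular parts of $A$ and $B$ have the form (3.4) with $Y=0$. For $v\in\mathcal C_s$, the matrix $\mathrm{Diag}(v)$ is a block scalar matrix plus a diagonal matrix supported on the first $s$ pairs of each half. The coordinate vectors of those pairs lie in $W$, so $\mathrm{Diag}(v)\in\mathcal A$. Thus $\mathcal M_k\subseteq\mathcal A$.

Now let $X$ be as in (3.4). Since $\mathbf 1\in W$, we have $X\mathbf 1\in W\subseteq\mathcal C_{s+1}$. The diagonal of the block matrix is constant on each half. The matrix $Y$ is a sum of matrices $yz^T$ with $y,z\in W$, and $\mathrm{diag}(yz^T)$ is the componentwise product of $y$ and $z$. Hence $\mathrm{diag}(X)\in\mathcal C_{s+1}$ as well. This proves $\mathcal V_{k+1}\subseteq\mathcal C_{s+1}$. □

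### 3.2. A lower bound for all choices of parameters

**Theorem 3.1.** *Let $n=4m\ge64$ and $0<\rho<1$. The AVE*

$$\rho^{-1}Rx-|x|=\mathbf 1 \tag{3.5}$$

*has a symmetric coefficient matrix and satisfies $\|A^{-1}\|=\rho$. For $0\le k\le n/8$, every $x\in\mathcal V_k$ satisfies*

$$\|x-x^*\|\ \ge\ \rho^k\Big(1-\frac4{\sqrt n}\Big)^k\|x^*\|. \tag{3.6}$$

*Proof.* Equation (3.5) is equivalent to $x=\rho R(|x|+\mathbf 1)$. Let $\beta\in\mathbb R^m$ be the fixed point of the contraction

$$\beta\mapsto\rho H(|\beta|+\mathbf 1).$$

By (3.3), $x^*=\beta^{\rm o}$. Put $v=|\beta|$, and use the notation of Lemma 3.1 with $E_{m+1}=0$.

For $l\ge2$ we have $\beta_l=\rho(Hv)_l$. Thus (3.1) gives

$$E_{j+1}=\rho^2\Big(E_j-\frac{S_j^2}{m_j}\Big),\qquad 1\le j\le m. \tag{3.7}$$

In particular $E_j-v_j^2=E_{j+1}\le E_j-S_j^2/m_j$, that is, $S_j\le\sqrt{m_j}\,v_j$. Since $v\ge0$, it follows that

$$S_j^2\le2\sum_{l\ge j}v_lS_l\le2\sqrt{m_j}\,E_j.$$

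Substituting this into (3.7) yields

$$E_{j+1}\ge\rho^2\big(1-2/\sqrt{m_j}\big)E_j.$$

For $j\le k\le m/2$ we have $m_j\ge n/8$. As $n\ge64$,

$$1-\frac2{\sqrt{m_j}}\ge1-\frac6{\sqrt n}\ge\Big(1-\frac4{\sqrt n}\Big)^2.$$

Therefore

$$E_{k+1}\ge\rho^{2k}\big(1-4/\sqrt n\big)^{2k}E_1. \tag{3.8}$$

By Lemma 3.2, $x\in\mathcal C_k$. On a pair with index $l>k$, the vector $x$ has the form $(c,c)$, while $x^*$ equals $(\beta_l,-\beta_l)$. This pair contributes at least $2\beta_l^2$ to $\|x-x^*\|^2$. Hence $\|x-x^*\|^2\ge4E_{k+1}$. Since $\|x^*\|^2=4E_1$, (3.6) follows from (3.8). □

For example, take $n=10^6$ and $\rho=0.99$. The Picard method reaches relative error $10^{-7}$ on (3.5) within 1604 iterations. Every componentwise method, however tuned, needs at least 1147.

### 3.3. Symmetric positive definite problems and linear programs

**Corollary 3.1.** *Let $n=4m\ge64$, $\kappa>1$ and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Put*

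$$M=(I+\rho R)(I-\rho R)^{-1},\qquad q=\rho(M+I)R\mathbf 1.$$

*Then $M$ is symmetric positive definite with condition number $\kappa$. Let $z^*$ solve (1.2), and form $\mathcal V_k$ from the data $(M+I,M-I,q)$. For $k+1\le n/8$, every $z\in\mathcal V_k$ satisfies*

$$\|z-z^*\|\ge\frac1{\sqrt2}\,\rho^{k+1}\Big(1-\frac4{\sqrt n}\Big)^{k+1}\|z^*\|.$$

*Proof.* Since $R^2=I$, the matrix $M$ is a linear combination of $I$ and $R$. Its eigenvalues are $\kappa^{\pm1/2}$. The associated GAVE is equivalent to (3.5), and $q\in\mathrm{span}\{\mathbf 1,R\mathbf 1\}\subseteq\mathcal C_1$. Lemma 3.2 gives $z\in\mathcal C_{k+1}$.

On pair $l$, the components of $z^*=|x^*|-x^*$ are $0$ and $2|\beta_l|$. Hence $\|z-z^*\|^2\ge4E_{k+2}$ and $\|z^*\|^2=8E_1$. Now apply (3.8) with $k+1$ in place of $k$. □

**Remark 3.1.** The two diagonal blocks of $M$ are scalar matrices. A nonlinear Gauss–Seidel or projected SOR sweep in the natural order therefore amounts to one simultaneous update of each half, and maps $\mathcal C_s$ into $\mathcal C_{s+2}$ for $s\ge1$. Corollary 3.1 thus covers such sweeps if each is counted as two iterations.

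Next consider the linear program

$$\min\ \mathbf 1^Tz\quad\text{subject to}\quad (I-R)(z-\mathbf 1)=0,\quad z\ge0. \tag{3.9}$$

Its dual slack vectors are the $w\ge0$ with $(I+R)(w-\mathbf 1)=0$, and its duality gap is $z^Tw$. The pair $z=w=\mathbf 1$ lies on the central path and has gap $n$. We form $\mathcal V_k$ from the data $(I-R,I+R,\mathbf 1)$; Definition 2.1 does not require (1.3).

**Theorem 3.2.** *Let $n=4m\ge64$ and $0\le k\le n/8$. Every primal-dual feasible pair $z,w\in\mathcal V_k$ for (3.9) satisfies*

$$z^Tw\ \ge\ \frac n4\Big(1-\frac6{\sqrt n}\Big)^k. \tag{3.10}$$

*Proof.* Put $u=(z+w)/2$ and $x=(z-w)/2$. Feasibility gives $u\ge|x|$ and $x=R(u-\mathbf 1)$. Define $v,\xi\in\mathbb R^m$ by

$$v_l=\tfrac14u^Te_l^{\rm e},\qquad \xi_l=\tfrac14x^Te_l^{\rm o}.$$

Then $v\ge|\xi|$, and (3.3) gives $\xi=H(v-\mathbf 1)$. Since $R$ and $H$ are orthogonal, in the notation of Lemma 3.1 we have

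$$z^Tw=\|u\|^2-\|u-\mathbf 1\|^2=8S_1-4m=4\sum_{l=1}^m(v_l^2-\xi_l^2). \tag{3.11}$$

In particular $S_1\ge m/2$.

For $l\ge2$ we have $\xi_l=(Hv)_l$. Thus (3.1) gives

$$E_j-\frac{S_j^2}{m_j}=\sum_{l>j}\xi_l^2\le E_j-v_j^2.$$

Hence $v_j\le S_j/\sqrt{m_j}$, and $S_{j+1}\ge(1-1/\sqrt{m_j})S_j$. Using $m_j\ge n/8$ for $j\le k$, we obtain

$$S_{k+1}\ge\frac m2\big(1-\sqrt{8/n}\big)^k.$$

By Lemma 3.2, $x\in\mathcal C_k$, so $\xi_l=0$ for $l>k$. All terms of the sum in (3.11) are nonnegative. The Cauchy–Schwarz inequality now gives

$$z^Tw\ge4E_{k+1}\ge\frac{4S_{k+1}^2}{m}\ge m\big(1-\sqrt{8/n}\big)^{2k}\ge\frac n4\Big(1-\frac6{\sqrt n}\Big)^k.\qquad\square$$

### 3.4. Matching upper bounds

We use the following result of Kojima, Mizuno and Yoshise [24]; see [25] for linear programs. Consider an LCP of order $N$ whose matrix is positive semidefinite, not necessarily symmetric. Suppose a strictly positive feasible pair is given whose products $z_iw_i$ are all equal. Then the short-step path-following method keeps the pair strictly feasible and multiplies $z^Tw$ by at most $1-c_0/\sqrt N$ in each iteration, where $c_0>0$ is an absolute constant. An iteration is one Newton step for the equations $z_iw_i=\mu$ with a suitable scalar $\mu$.

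For (3.9) this step is $\Delta z=(I+R)y$, $\Delta w=(I-R)y$, where

$$\big(\mathrm{Diag}(w)(I+R)+\mathrm{Diag}(z)(I-R)\big)y=\mu\mathbf 1-\mathrm{Diag}(z)w.$$

It is componentwise by Theorem 2.1. So the gap $n(1-c_0/\sqrt n)^k$ is attained, and (3.10) is sharp up to its constants. For the GAVE we need a starting point, which a standard artificial variable supplies.

**Theorem 3.3.** *Assume (1.3), and let $\delta=1-\rho$ and $0<\varepsilon\le1/2$. A componentwise method whose parameters are computed from the data and $\rho$ reaches relative error $\varepsilon$ in $O\big(\sqrt n\ln(n/(\delta\varepsilon))\big)$ iterations.*

*Proof.* Put $T=A^{-1}B$. The case $b=0$ is trivial, so we scale $b$ to have $\|A^{-1}b\|=1$. Then $1/2\le\|x^*\|\le1/\delta$. The vector $z^*=|x^*|-x^*$ solves (1.2) with

$$M=(I+T)(I-T)^{-1},\qquad q=2(I-T)^{-1}A^{-1}b.$$

Both $\|M\|$ and $\|q\|$ are at most $2/\delta$. Writing $z=(I-T)u$, we find

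$$z^TMz=\|u\|^2-\|Tu\|^2\ge\tfrac\delta2\|z\|^2. \tag{3.12}$$

Let $z^0=(2/\delta)\mathbf 1\ge z^*$ and $\tau=8\sqrt n/\delta^2$. Then $h=\tau\mathbf 1-Mz^0-q\ge0$. Consider the positive semidefinite LCP with data

$$\widetilde M=\begin{pmatrix}M&h\\-h^T&0\end{pmatrix},\qquad \widetilde q=\begin{pmatrix}q\\h^Tz^0+2\tau/\delta\end{pmatrix}.$$

The point $(z^0,1)$ is strictly feasible, and all its products equal $2\tau/\delta$. The point $\widetilde z^*=(z^*,0)$ is a solution; call its slack $\widetilde w^*$. For any feasible $\widetilde z=(z,t)$ with slack $\widetilde w$, nonnegativity and (3.12) give

$$\widetilde z^T\widetilde w\ge(\widetilde z-\widetilde z^*)^T(\widetilde w-\widetilde w^*)\ge\tfrac\delta2\|z-z^*\|^2.$$

Moreover, $x=((M-I)z+q)/2$ satisfies $\|x-x^*\|\le\|z-z^*\|/\delta$. It therefore suffices to reduce the gap from $2(n+1)\tau/\delta$ to $\delta^3\varepsilon^2/8$. The cited result does so in the stated number of iterations.

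Finally, $M\in\mathcal M_0$ and $q,h\in\mathcal V_1$. The first $n$ components of a Newton step are

$$\Delta z=\big(M+\mathrm{Diag}(w/z)\big)^{-1}(\mu/z-w-\Delta t\,h),\qquad \Delta w=M\Delta z+\Delta t\,h,$$

where division is componentwise and $\Delta t$ is a scalar. By Theorem 2.1, the method is componentwise after one initial iteration. □

Let $N(n,\rho,\varepsilon)$ be the least $k$ such that, for every GAVE of order $n$ satisfying (1.3), some $x\in\mathcal V_k$ has $\|x-x^*\|\le\varepsilon\|x^*\|$.

**Corollary 3.2.** *If $n=4m\ge64$, $1/2\le\rho<1$ and $0<\varepsilon\le1-\rho$, then, with absolute constants,*

$$N(n,\rho,\varepsilon)=\Theta\Big(\min\Big\{n,\ \min\Big\{\frac1{1-\rho},\sqrt n\Big\}\ln\frac1\varepsilon\Big\}\Big).$$

*Proof.* Put $\delta=1-\rho$. Since $-\ln(1-t)\le2t$ on $[0,1/2]$, Theorem 3.1 gives

$$N\ge\min\Big\{\frac n8,\ \frac{\ln(1/\varepsilon)}{2\delta+8/\sqrt n}\Big\}.$$

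If $1/\delta\le\sqrt n$, the Picard method needs $O(\delta^{-1}\ln(1/\varepsilon))$ iterations. Otherwise $n/(\delta\varepsilon)\le\varepsilon^{-4}$, and Theorem 3.3 gives $O(\sqrt n\ln(1/\varepsilon))$.

It remains to show $N\le n$. The nested spaces $\mathcal V_k$ remain constant once two consecutive ones agree. Hence $\mathcal V_n$ contains all of them. It therefore contains all Picard iterates and their limit $x^*$. □

The bound $N\le n$ uses hindsight. The other two upper bounds do not.

## 4. An exponential example for scalar relaxation

When $n$ is small compared with $1/(1-\rho)$, Theorem 3.3 leaves room for a large gain over the Picard method. We now show that scalar relaxation cannot match the polynomial bound of that theorem if it keeps the residual under control.

**Example 4.1.** Let $m\ge1$, $\Gamma=8^{m+1}$ and $\delta=1/(4\Gamma^2)$. Consider the system in $m+2$ unknowns

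$$x_0=(1-\delta)|x_0|+1,\qquad x_1=\sqrt\delta\,|x_0|-\frac\Gamma2,\qquad x_{i+1}=\frac12|x_i|-\frac\Gamma{2^{2i+1}}\quad(1\le i\le m). \tag{4.1}$$

This is a GAVE with $A=I$ and rational entries of $O(m)$ bits. The columns of $B$ are orthogonal, so $\|B\|^2=1-\delta+\delta^2<1$.

For $t\ge0$, define

$$\psi_1(t)=t-\tfrac12,\qquad \psi_{i+1}(t)=|\psi_i(t)|-2^{-i-1}.$$

We start from $x^0_0=0$ and $x^0_i=\Gamma2^{1-i}\psi_i(0)$ for $i\ge1$. Then $\|F(x^0)\|=1$.

**Theorem 4.1.** *In Example 4.1, let $K=2^m$ and $N\le2^{m-1}$. Let $x^1,\dots,x^N$ be any vectors such that, for $0\le k<N$,*

$$\|F(x^{k+1})\|\le K,\qquad \|F(x^k)+(I-BD(x^k))(x^{k+1}-x^k)\|\le K. \tag{4.2}$$

*Then $\|F(x^N)\|>1/2$.*

*Proof.* Put $t_k=2\delta|x_0^k|$. Since $\|F(x^k)\|\le K$, induction on $i$ in (4.1) gives

$$|x_i^k-\Gamma2^{1-i}\psi_i(t_k)|\le2K,\qquad 1\le i\le m. \tag{4.3}$$

The two vectors in (4.2) differ by $B(|x^{k+1}|-D(x^k)x^{k+1})$. Its component $i+1$ shows that, for $1\le i\le m$,

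$$x_i^kx_i^{k+1}<0\quad\Longrightarrow\quad|x_i^{k+1}|\le2K. \tag{4.4}$$

Let $Z_i$ be the set of odd multiples of $2^{-i}$ in $(0,1)$. By induction, $|\psi_i(t)|=\mathrm{dist}(t,Z_i)$ for $t\ge0$, and $\psi_i$ changes sign at each point of $Z_i$.

Put $h=2^{-m}$. We claim that $t_k\le1-2h$ implies $t_{k+1}<t_k+2h$. Suppose not. Then $J=[t_k+h/2,\ t_{k+1}-h/2]$ contains a multiple of $h$ in $(0,1)$. Choose the least $i\le m$ for which $J$ contains a point $s\in Z_i$.

The midpoint between $s$ and a neighboring point of $Z_i$ belongs to some $Z_l$ with $l<i$, so it lies outside $J$. Since $2^{-i}\ge h$, the interval $[t_k,t_{k+1}]$ contains no point of $Z_i$ other than $s$. For the same reason, both its ends are at distance at least $h/2$ from $Z_i$.

Thus $\Gamma2^{1-i}\psi_i(t_k)$ and $\Gamma2^{1-i}\psi_i(t_{k+1})$ have opposite signs and modulus at least $\Gamma4^{-m}=8K$. By (4.3), $x_i^k$ and $x_i^{k+1}$ have opposite signs and modulus at least $6K$. This contradicts (4.4) and proves the claim.

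Since $t_0=0$ and $2hN\le1$, the claim gives $t_N<1$. Hence $F_0(x^N)\le\delta|x_0^N|-1<-1/2$. □

**Corollary 4.1.** *Apply (2.1) to Example 4.1 with $\Theta_k=\theta_kD(x^k)$, arbitrary $\theta_k\in[0,1]$, and arbitrary step sizes in $(0,1]$. Then either some residual norm exceeds $2^m$ times the initial one, or more than $2^{m-1}$ iterations are needed to halve it. The same holds for a GAVE of order $2m+4$ with $A=I$ and a symmetric matrix $B$ of norm less than 1.*

*Proof.* Write $U=BD(x^k)$, and let $t$ be the step size. The second vector in (4.2) equals

$$(1-t)F(x^k)+t(1-\theta_k)U(I-\theta_kU)^{-1}F(x^k).$$

Since $\|U\|<1$, its norm is at most $\|F(x^k)\|$. So (4.2) holds as long as the residual norms are at most $2^m$, and Theorem 4.1 applies.

For the last statement, replace $B$ by $\frac12(B\otimes dp^T+B^T\otimes pd^T)$, which is symmetric and has the same norm. Replace $b$ by $b\otimes d$ and $x^0$ by $x^0\otimes d$. Substitution in (2.1) shows that the iterates become $x^k\otimes d$ and the residuals become $F(x^k)\otimes d$. □

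**Remark 4.1.** Corollary 4.1 covers the rule that minimizes the next residual over $\theta\in[0,1]$, because $\theta=0$ does not increase the residual. Theorem 4.1 also covers inexact Newton, Levenberg–Marquardt and trust-region steps for $F$ that keep the residual below $2^m$. In contrast, the method of Theorem 3.3 halves the residual in $O(m^{3/2})$ iterations. The restriction on the residual is needed here: (4.1) is triangular, so the undamped Newton method solves it in $O(m)$ iterations.

## 5. Conclusion

We have determined the order of the best worst-case convergence rate of componentwise Newton-type methods for contractive GAVE, with unlimited linear algebra and parameters chosen in hindsight. One explicit matrix shows that the Picard rate is of optimal order when $n\ge(1-\rho)^{-2}$, and that the interior-point rate is of optimal order otherwise. The same matrix gives the corresponding bounds for symmetric positive definite LCPs and for linear programs. In low dimension, scalar relaxation with a bounded residual can need exponentially many iterations.

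Two questions remain open. The first is whether breaking ties between components, for instance at random, allows an efficient method with a polynomially smaller iteration count. The second is whether every contractive GAVE admits a sequence of RGN parameters that solves it in polynomially many iterations when the residual may grow without restriction.
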